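# Type II Sparse Recovery by Descent Along a Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf (NIPS 2011) gave a recovery guarantee for the Type II sparsity penalty that does not depend on dictionary coherence. If the nonzero rows of the unknown matrix are weakly correlated and fewer than the number of measurements, then that matrix is the only minimum, local or global. If they are orthogonal, larger supports can be identified as well. This note derives both statements from one inequality, obtained by moving the coefficients and their variational parameters together along a line segment. The proof needs no duality theorem, stationarity conditions or perturbation argument. It also supplies an explicit correlation threshold: with $n$ measurements, $\rho=1/n^2$ works for every dictionary of full spark. One clause of the original statement, on the row norms of the minimizer when more than $n$ rows are active, is false as printed. We show this and prove the identity that replaces it.

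## 1 Introduction

Consider the noiseless model

$$Y=\Phi X_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$, $m>n$, is a known dictionary with columns $\phi_i$, and $X_0\in\mathbb R^{m\times t}$ is unknown. We write $x_i$ for the $i$-th row of a matrix $X$, $x_{0,i}$ for that of $X_0$, and $\|\cdot\|$ for the Euclidean norm. The *support* of $X$ is the index set of its nonzero rows, and $d(X)$ is the size of that set. The support of $X_0$ is denoted $\mathcal S$, and $k\triangleq d(X_0)$.

The only assumption on the dictionary is $\operatorname{spark}[\Phi]=n+1$, meaning that any $n$ columns are linearly independent. It is in force throughout. The columns may be arbitrarily coherent.

Given a sparsity penalty $g$, one estimates $X_0$ by solving

$$\min_X\ g(X)\qquad\text{s.t. }\ \Phi X=Y. \tag{2}$$

Our subject is the central result of Wipf [7], Lemma 2 of that paper, which describes the minima of (2) for the Type II penalty. Section 2 defines the penalty. Section 3 reviews the result, the earlier arguments for it, and two places where its wording must be repaired. Section 4 presents the new argument, and the Appendix contains complete proofs.

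## 2 Estimation via the Type II Penalty

The letters $\Gamma$ and $\Delta$ always denote non-negative diagonal $m\times m$ matrices, with entries $\gamma_i$ and $\delta_i$. Define

$$Q(X,\Gamma)\triangleq\sum_i\frac{\|x_i\|^2}{\gamma_i}=\sup_{U\in\mathbb R^{m\times t}}\ \sum_i\left(2\langle u_i,x_i\rangle-\gamma_i\|u_i\|^2\right), \tag{3}$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. As a supremum of linear functions, $Q$ is jointly convex and lower semicontinuous. For $\alpha\ge0$ and $Q(X,\Gamma)<\infty$, let

$$F_\alpha(X,\Gamma)\triangleq Q(X,\Gamma)+\log\left|\alpha I+\Phi\Gamma\Phi^T\right|,\qquad g_\alpha(X)\triangleq\inf_\Gamma F_\alpha(X,\Gamma). \tag{4}$$

This penalty comes from sparse Bayesian learning [5, 8]. The version in [7] has a factor $t$ before the logarithm. Substituting $(\Gamma/t,\alpha/t)$ for $(\Gamma,\alpha)$ turns that version into $t\,g_\alpha-nt\log t$, so the minima are the same.

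As $\alpha\to0$, $g_\alpha$ decreases pointwise to $g_0$. The proof in [7] works with this limit, and we write $F\triangleq F_0$ and $g\triangleq g_0$. Section 4.3 treats small positive $\alpha$ as well.

A pair $(X,\Gamma)$ is *feasible* if $\Phi X=Y$ and $Q(X,\Gamma)<\infty$. We call $\Gamma$ *optimal for* $X$ if it attains the infimum in (4). When $\Sigma\triangleq\alpha I+\Phi\Gamma\Phi^T$ is invertible, put $\hat X_\Gamma\triangleq\Gamma\Phi^T\Sigma^{-1}Y$. For a feasible pair, expanding the squares in $Q(X-\hat X_\Gamma,\Gamma)$ and using $\Phi X=Y$ gives the usual least-squares identity

$$Q(X,\Gamma)=\operatorname{Tr}\left[\Sigma^{-1}YY^T\right]+Q(X-\hat X_\Gamma,\Gamma)+\alpha\|\Sigma^{-1}Y\|_{\mathcal F}^2. \tag{5}$$

Finally, set

$$\Gamma_0\triangleq\operatorname{diag}\left[\|x_{0,i}\|^2\right],\qquad \mathcal G\triangleq\left\{\Gamma:\ \Phi\Gamma\Phi^T=YY^T\right\}. \tag{6}$$

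If the rows of $X_0$ are orthogonal, then $X_0X_0^T=\Gamma_0$, and so $\Gamma_0\in\mathcal G$.

## 3 Weakly Correlated Rows

Lemma 2 of [7] makes two assertions about (2).

- If $k<n$ and the inner products between distinct rows of $X_0$ lie below some threshold $\rho>0$, then $X_0$ is the unique global minimum and there are no other local minima.
- If the rows are orthogonal, then even for $k\ge n$ a minimizer reproduces the row norms, and hence the support, of $X_0$. It is unique when $\mathcal G$ has one element.

The closest predecessor is due to Wipf and Rao [9], who treated exactly orthogonal rows with $k<n$ through the marginal likelihood, a function of $\Gamma$ alone. The proof sketched in [7] also works in $\Gamma$. It eliminates $X$ by a duality principle from [8] and takes the global minimizer from [6]. It then differentiates in the direction of that minimizer and argues that the conclusion survives small correlations. This last step is not carried out, and it has to hold uniformly as $\Phi\Gamma\Phi^T$ approaches singularity. We know of no other proof for $\rho>0$. Later work interprets the log-determinant as a rank proxy [10] and gives probabilistic support guarantees for Gaussian sources [3].

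Several ingredients below are borrowed. Moving $\Gamma$ toward $\Gamma_0$ is the idea of [7]. Keeping the convex part of the cost while bounding the log-determinant by its tangent is standard in Type II algorithms [4, 8]. Identifying the support from the column space of $Y$ is the MUSIC argument [1, 2]. What we add is to move $X$ along with $\Gamma$, which makes every dictionary-dependent term cancel.

Two repairs to the printed statement are unavoidable.

**The threshold must bound correlations.** In [7] it is described as a correlation threshold but written as a bound on signed, unnormalized inner products. Adapting a dictionary from that paper, take

$$\Phi=\begin{bmatrix}1&-1&1&1\\1&1&0&0\\0&0&1&-1\end{bmatrix},\qquad X_0=c\,[1,-1,0,0]^T,\qquad X'=c\,[0,0,1,1]^T,\qquad c>0.$$

The spark is 4 and $\Phi X_0=\Phi X'$. Exchanging the last two coordinates of $\mathbb R^3$ exchanges $\phi_1$ with $\phi_3$ and $\phi_2$ with $-\phi_4$. Thus $g_\alpha(X_0)=g_\alpha(X')$ for every $\alpha$, and uniqueness fails. Yet the inner products between distinct rows of $X_0$ are non-positive, and they tend to zero with $c$. The hypothesis therefore needs both absolute values and a scale:

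$$|\langle x_{0,i},x_{0,j}\rangle|\le\rho\,\|x_{0,i}\|\,\|x_{0,j}\|\qquad(i\ne j). \tag{7}$$

An unnormalized version follows by using the threshold $\rho\min_{i\in\mathcal S}\|x_{0,i}\|^2$.

**For $k>n$, the row norms of $X_0$ appear in the optimal $\Gamma$.** They are never the row norms of the minimizer itself, as Theorem 1(c) shows. The support and uniqueness claims hold as printed, and the row norms of $X_0$ can still be computed exactly from the minimizer.

## 4 Analysis

We first state the inequality and then the recovery theorem it yields. Unless stated otherwise, $\alpha=0$.

### 4.1 Descent Along a Segment

**Lemma 1.** Let $(X,\Gamma)$ and $(Z,\Delta)$ be feasible pairs, with $\Phi\Gamma\Phi^T$ invertible and $\Phi\Delta\Phi^T\preceq YY^T$. Then for $0<s\le1$,

$$F\big((1-s)X+sZ,\ (1-s)\Gamma+s\Delta\big)\ \le\ F(X,\Gamma)-s\,\big[n-Q(Z,\Delta)\big]. \tag{8}$$

The inequality is strict unless $\Phi\Gamma\Phi^T=\Phi\Delta\Phi^T$ and $X=\hat X_\Gamma$.

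The guaranteed rate of descent, $n-Q(Z,\Delta)$, does not involve the starting point. For orthogonal rows and $k<n$, the target $(X_0,\Gamma_0)$ gives the rate $n-k$. Correlated rows are handled by shrinking $\Gamma_0$ to $\mu\Gamma_0$, which changes the rate to $n-k/\mu$. For $k\ge n$ there are targets with rate zero, and the equality case then lists all the minima.

### 4.2 Recovery: The $\alpha=0$ Case

**Theorem 1.** Let $\operatorname{spark}[\Phi]=n+1$.

**(a)** Suppose that $k<n$ and that (7) holds with $(k-1)\rho<1-k/n$; for instance, $\rho=1/n^2$. More generally, suppose that

$$X_0X_0^T\succeq\mu\,\Gamma_0\quad\text{for some }\mu>k/n,\qquad k<n. \tag{9}$$

Then $X_0$ is the unique global minimizer of (2), and there is no other local minimizer.

**(b)** Suppose that $k\ge n$ and the rows of $X_0$ are orthogonal. Then every local minimizer of (2) is global, and $\Gamma\mapsto\hat X_\Gamma$ is a bijection from $\mathcal G$ onto the set of minimizers. In particular, $X^*\triangleq\hat X_{\Gamma_0}$ is a minimizer, and it is the only one if and only if $\mathcal G=\{\Gamma_0\}$. It has the support of $X_0$, its optimal $\Gamma$ is $\Gamma_0$, and

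$$\|x_{0,i}\|^2=\frac{\|x_i^*\|}{\sqrt{\phi_i^T(YY^T)^{-1}\phi_i}}\qquad\text{for all }i. \tag{10}$$

**(c)** In the setting of (b), if $k=n$ then $X^*=X_0$. If $k>n$, no minimizer has the same row norms as $X_0$.

Orthogonal rows with $k<n$ fall under (a) with $\mu=1$, so the orthogonal case is covered for every $k$. Condition (9) says that the correlation matrix of the nonzero rows has smallest eigenvalue above $k/n$. Apart from the number $n$, it does not refer to the dictionary.

To illustrate (c), let $\Phi$ consist of three unit vectors in the plane at mutual angles of $120^\circ$, and let $X_0=I_3$. Then $YY^T=\frac32I_2$ and $\mathcal G=\{I_3\}$. The unique minimizer is $X^*=\frac23\Phi^T\Phi$. Its rows have norm $\sqrt{2/3}$, and (10) returns the true value 1.

### 4.3 Recovery: The $\alpha>0$ Case

Theorem 1 does not depend on the next result. We include it to show that the conclusions also hold when $\alpha\to0$ is read as a limit of optimization problems, in each of which the penalty is finite.

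**Lemma 2.** Consider (2) with $g_\alpha$ in place of $g$. Under the hypotheses of Theorem 1(a), for all sufficiently small $\alpha>0$, $X_0$ is the unique global minimizer and the only local minimizer. Under those of Theorem 1(b), global minimizers exist and remain bounded as $\alpha\to0$, and their cluster points are minimizers for $\alpha=0$. They therefore converge to $X^*$ when $\mathcal G=\{\Gamma_0\}$.

## 5 Conclusion

The Type II cost is the sum of a jointly convex function and a concave one. Along a segment, the first lies below its chord and the second below its tangent, and the least-squares identity removes the dictionary from the sum of these two bounds. This one calculation excludes spurious minima, gives an explicit correlation threshold, and describes all minimizers for orthogonal rows. We do not claim that the threshold $k/n$ in (9) is the best possible.

## Appendix

For an index set $T$, $\Phi_T$ denotes the corresponding submatrix of columns.

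***Proof of Lemma 1***: Let $(X(s),\Gamma(s))$ be the pair on the left of (8), and let $\Sigma(s)=\alpha I+\Phi\Gamma(s)\Phi^T$. Applying $\log z\le z-1$ to the eigenvalues of $\Sigma^{-1/2}\Sigma(s)\Sigma^{-1/2}$ gives

$$\log|\Sigma(s)|-\log|\Sigma|\le\operatorname{Tr}\left[\Sigma^{-1}(\Sigma(s)-\Sigma)\right],$$

strictly unless $\Phi\Delta\Phi^T=\Phi\Gamma\Phi^T$. Adding the convexity inequality for $Q$, we obtain for any $\alpha\ge0$

$$F_\alpha(X(s),\Gamma(s))-F_\alpha(X,\Gamma)\le s\Big(Q(Z,\Delta)-Q(X,\Gamma)+\operatorname{Tr}\left[\Sigma^{-1}\Phi\Delta\Phi^T\right]-\operatorname{Tr}\left[\Sigma^{-1}\Phi\Gamma\Phi^T\right]\Big). \tag{11}$$

The hypothesis $\Phi\Delta\Phi^T\preceq YY^T$ has not been used so far. Together with (5) it gives

$$\operatorname{Tr}\left[\Sigma^{-1}\Phi\Delta\Phi^T\right]\le\operatorname{Tr}\left[\Sigma^{-1}YY^T\right]\le Q(X,\Gamma), \tag{12}$$

where the second inequality is strict unless $X=\hat X_\Gamma$. For $\alpha=0$ the last trace in (11) equals $n$, and (8) follows. ∎

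***Proof of Theorem 1***: We first check when the infimum in (4) is finite and attained. If $d(X)<n$, a $\Gamma$ with the same support as $X$ makes $\Phi\Gamma\Phi^T$ singular, so $g(X)=-\infty$. Suppose instead that $X$ has support $T$ with $|T|\ge n$. Setting $\gamma_i=0$ outside $T$ does not increase $F$. Every $n$-element set $B\subseteq T$ satisfies $\log|\Phi\Gamma\Phi^T|\ge\log|\Phi_B\Phi_B^T|+\sum_{i\in B}\log\gamma_i$, and averaging over $B$ gives

$$F(X,\Gamma)\ge\text{const}+\sum_{i\in T}\left(\frac{\|x_i\|^2}{\gamma_i}+\frac{n}{|T|}\log\gamma_i\right).$$

Each summand tends to $+\infty$ as $\gamma_i\to0$ or $\gamma_i\to\infty$. So $g(X)$ is finite, and an optimal $\Gamma$ exists with $\Phi\Gamma\Phi^T$ invertible.

*(a)* By Gershgorin's theorem applied to the correlation matrix of the nonzero rows, the first hypothesis implies (9) with $\mu=1-(k-1)\rho$. The value $\rho=1/n^2$ qualifies because $(k-1)/n^2<1/n\le1-k/n$.

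Under (9) the nonzero rows of $X_0$ are linearly independent, so the column space of $Y$ contains $\phi_i$ for every $i\in\mathcal S$. Suppose a feasible $X$ has support $T$ with $|T|<n$. Then these $\phi_i$ lie in the span of $\Phi_T$. The spark condition forces $\mathcal S\subseteq T$, and then $X=X_0$ since $\Phi_T$ is injective. Hence $X_0$ is the only feasible point at which $g=-\infty$.

Any other feasible $X$ has $d(X)\ge n$ and so has an optimal $\Gamma$. By (9), Lemma 1 applies with $(Z,\Delta)=(X_0,\mu\Gamma_0)$, for which $Q=k/\mu$. Thus

$$g\big((1-s)X+sX_0\big)\le g(X)-s\,(n-k/\mu)<g(X)\qquad(0<s\le1),$$

and $X$ is not a local minimizer.

*(b)* Here $YY^T=\Phi\Gamma_0\Phi^T$ is invertible. Every feasible $X$ therefore has $d(X)\ge n$ and an optimal $\Gamma$. For any $\Delta\in\mathcal G$, the pair $(\hat X_\Delta,\Delta)$ is feasible, and $Q(\hat X_\Delta,\Delta)=n$ by (5). Apply Lemma 1 with this target.

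Taking $s=1$ gives $g(\hat X_\Delta)\le F(\hat X_\Delta,\Delta)\le g(X)$ for all feasible $X$. So $\hat X_\Delta$ is a global minimizer and $\Delta$ is optimal for it. Conversely, if $X$ is a local minimizer, then (8) cannot be strict for small $s$. Hence every $\Gamma$ optimal for $X$ satisfies $\Gamma\in\mathcal G$ and $X=\hat X_\Gamma$.

For $\Gamma\in\mathcal G$, the $i$-th row of $\hat X_\Gamma$ is $\gamma_i\phi_i^T(YY^T)^{-1}Y$, which has norm $\gamma_i\sqrt{\phi_i^T(YY^T)^{-1}\phi_i}$. So $\hat X_\Gamma$ determines $\Gamma$ and has the same support. Taking $\Gamma=\Gamma_0$ gives (10).

*(c)* If $k=n$, then $X^*$ and $X_0$ are feasible and supported on the same $n$ independent columns, so they are equal. Let $k>n$. Since $g$ depends only on row norms, a minimizer with the row norms of $X_0$ would make $X_0$ a minimizer too. But $X_0$ has rank $k$, whereas every $\hat X_\Gamma$ has rank at most $n$. ∎

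***Proof of Lemma 2***: For $\alpha>0$, the function $F_\alpha$, extended by $+\infty$, is lower semicontinuous. Its sublevel sets are bounded, because $\log|\Sigma|\ge n\log\alpha+\log(1+\gamma_i\|\phi_i\|^2/\alpha)$ and $\|x_i\|^2\le\gamma_iQ(X,\Gamma)$. So optimal $\Gamma$'s and global minimizers exist.

Assume (9). Let $X$ be a local minimizer, let $\Gamma$ be optimal for it, and put $w_i=(\phi_i^T\Sigma^{-1}\phi_i)^{1/2}>0$. It suffices to show that $X=X_0$ when $\alpha$ is below a bound independent of $X$. The right side of (11) cannot be negative, so for every feasible pair $(X_0,\Delta)$,

$$Q(X,\Gamma)+\sum_i\gamma_iw_i^2\ \le\ Q(X_0,\Delta)+\sum_i\delta_iw_i^2. \tag{13}$$

Differentiating $F_\alpha(X,c\Gamma)$ at its minimum $c=1$ gives

$$Q(X,\Gamma)=\sum_i\gamma_iw_i^2=n-\alpha\operatorname{Tr}[\Sigma^{-1}].$$

First take $\Delta=\mu\Gamma_0$. By (12), $\mu\sum_i\|x_{0,i}\|^2w_i^2\le Q(X,\Gamma)\le n$. Hence $w_i\le K$ on $\mathcal S$, with $K$ independent of $\alpha$ and $X$. Combining (12) with (13) also gives $\alpha\operatorname{Tr}[\Sigma^{-1}]\ge n-k/\mu$. Let $\sigma>0$ be the least singular value among the $n\times n$ submatrices $\Phi_B$. For each of them,

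$$\sum_{i\in B}w_i^2=\operatorname{Tr}\left[\Sigma^{-1}\Phi_B\Phi_B^T\right]\ge\sigma^2\operatorname{Tr}[\Sigma^{-1}]\ge nL^2,\qquad L\triangleq\sigma\sqrt{\frac{n-k/\mu}{n\alpha}}.$$

So $T=\{i:w_i<L\}$ has fewer than $n$ elements, and it contains $\mathcal S$ once $L>K$.

Next take $\delta_i=\|x_{0,i}\|/w_i$ in (13) and apply the arithmetic-geometric mean inequality on the left. This gives $\sum_iw_i\|x_i\|\le\sum_iw_i\|x_{0,i}\|$. With $H=X-X_0$, the triangle inequality yields

$$L\sum_{i\notin T}\|h_i\|\le\sum_{i\notin\mathcal S}w_i\|h_i\|\le\sum_{i\in\mathcal S}w_i\|h_i\|\le K\sum_{i\in T}\|h_i\|.$$

Since $\Phi H=0$ and $\Phi_T$ is injective, $\sum_{i\in T}\|h_i\|\le K'\sum_{i\notin T}\|h_i\|$. There are finitely many possible $T$, so $K'$ can be chosen to depend only on $\Phi$. For small $\alpha$ we have $L>\max(K,KK')$, which forces $H=0$.

Now assume the hypotheses of Theorem 1(b), and write $C=YY^T$. Let $(X,\Gamma)$ minimize $F_\alpha$ over feasible pairs. The matrix $A=\Phi\Gamma\Phi^T$ is invertible because $d(X)\ge n$. Let $a_j$ be the eigenvalues of $C^{-1/2}AC^{-1/2}$. Using (5) at $\alpha=0$,

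$$\log|C|+\sum_j\left(a_j^{-1}+\log a_j\right)\le F(X,\Gamma)\le F_\alpha(X,\Gamma)\le F_\alpha(X^*,\Gamma_0)=n+\log|\alpha I+C|.$$

As $\alpha\to0$, the $a_j$ therefore stay in a compact subset of $(0,\infty)$. This bounds $\Gamma$, since $\operatorname{Tr}A=\sum_i\gamma_i\|\phi_i\|^2$. It also bounds $Q=F-\log|A|$, and hence $X$. By lower semicontinuity, every cluster point is a feasible pair with $F\le n+\log|C|=F(X^*,\Gamma_0)$, which is the minimum value. ∎
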